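# SUCCESSIVE APPROXIMATIONS FROM AN ARBITRARY START UNDER AN N-STAGE CONTRACTION ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Denardo [6] described a dynamic program by monotone operators $H_\delta$, one for each stationary policy $\delta$, acting on the bounded functions over an arbitrary set. His most general result, Theorem 4 of [6], assumes that each $H_\delta$ has modulus (Lipschitz constant in the supremum metric $\rho$) at most 1 and that each $H_\delta^N$ has modulus at most $c<1$. It identifies the optimal return $f$ as the only fixed point of the maximization operator $A$. It also gives $\rho(A^Nv,f)\le c\rho(v,f)$, *provided that* $v\le f$.

The proviso reflects an asymmetry. From below, one nearly optimal policy drives the iterates up to $f$. From above, the iterates may use a new policy at every stage, and the hypothesis says nothing directly about such products. Indeed, [6] contains an example in which no power of $A$ is a contraction.

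This paper treats every starting function. Under Denardo's hypotheses, with nothing added, we prove that

$$\rho(A^nv,f)\le \exp\Big(1-\frac{(1-c)\,n}{eN}\Big)\rho(v,f)\qquad\text{for all }v\text{ and }n.$$

No smaller constant can replace $e$ for all $N$ and $c$. The same bound holds for zero-sum games whose stationary strategy pairs satisfy these hypotheses.

Denardo remarks that his conclusions persist when the one-stage modulus 1 is replaced by any finite $m$. Convergence from above does not. For $N\ge2$ we show that it is geometric if $m^{N-2}<2-c$. For $N\ge 3$ it can fail at $m=(N-1)/(N-2)$, even with $c=0$. For fixed positive $c$ and $\zeta$ and large $N$, it can fail at $m^N=2^{1+\zeta}$.

We also weaken the contraction hypothesis, asking only that $\sup_\delta H_\delta^N$ draw every function toward one point by the factor $c$. Under this hypothesis the displayed bound still holds for $m=1$, and for $N\ge3$ it becomes false if $N$ is replaced by a number less than $N-2$. For $N\ge2$, convergence is then guaranteed if and only if $m^{N-1}<m+1-c$.

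The earlier treatments known to us either assume control of nonstationary products or use more structure. Denardo's strengthened assumption and the contraction model of Bertsekas and Shreve [2] require all products of $N$ policy operators to contract. Peng, Stachurski and Yeh [10] obtain geometric convergence when a single discount operator of spectral radius less than 1 dominates all policies; this too makes a power of $A$ a contraction. The theories in [1], [9] and [11] rest on stability of the individual policy operators and need no contraction. Their basic convergence theorems, however, start on the same side of $f$ as Denardo's and give no rate. For finitely many states and affine returns, the passage from stationary to nonstationary policies goes back to Veinott [12]; see also Blondel and Nesterov [4]. Here the returns are nonlinear, the sets of points and decisions are arbitrary, and no supremum need be attained.

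The main theorem is stated in §2 and proved in §§2–4. Its sharpness is the subject of §5, and the examples that establish it occupy §6.

## 2. Two N-stage assumptions.

We use the notation of [6]. Each point $x$ of a set $\Omega$ has a nonempty decision set $D_x$, and a policy is any element $\delta$ of $\prod_x D_x$. Let $V$ be the space of bounded real functions on $\Omega$, with supremum norm $\|\cdot\|$ and metric $\rho$. Real numbers are identified with constant functions. A return $h$ determines the operators

$$(H_\delta v)(x)=h(x,\delta_x,v),\qquad (Av)(x)=\sup_{d\in D_x}h(x,d,v),$$

which are assumed to map $V$ into $V$.

Throughout, *each $H_\delta$ is monotone and has modulus at most $m$*, where $m\ge1$. We call such a system a *model*. The operator $A$ inherits both properties. We often use the consequence that $H_\delta(v-t)\ge H_\delta v-mt$ for constants $t\ge0$, and likewise for $A$.

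Fix an integer $N\ge1$ and a number $c\in[0,1)$, and put

$$Ev=\sup_\delta H_\delta^Nv,\qquad K=\frac N{1-c},\qquad S=1+m+\dots+m^{N-1}.$$

Then $E$ is monotone and $H_\delta^Nv\le Ev\le A^Nv$.

**N-STAGE CONTRACTION ASSUMPTION (C).** *Each $H_\delta^N$ has modulus at most $c$.*

**N-STAGE PSEUDOCONTRACTION ASSUMPTION (P).** *Some $g\in V$ satisfies $\rho(Ev,g)\le c\rho(v,g)$ for all $v\in V$.*

The word "pseudocontraction" is taken from [3]. Under (C), each $H_\delta$ has a unique fixed point $v_\delta$, and the optimal return is $f=\sup_\delta v_\delta$. Also, $E$ is then a supremum of $c$-contractions and hence a $c$-contraction, so (C) implies (P). The converse is false. A single point with the two returns $0$ and $\min(v,0)-1$ satisfies (P), although its second policy has no fixed point.

**THEOREM 1.** *Suppose (P) holds. Then:*

(a) *$g$ is the unique fixed point of $A$, and $g=f$ if (C) holds.*

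(b) *If $m=1$, then for all $v\in V$ and $n\ge0$,*

$$\rho(A^nv,g)\le\min\Big\{\frac K{n+1},\ \exp\Big(1-\frac n{eK}\Big)\Big\}\,\rho(v,g).\tag{1}$$

(c) *Let $N\ge2$. Suppose either that $m^{N-1}<m+1-c$, or that (C) holds and $m^{N-2}<2-c$. Then there are $\Gamma<\infty$ and $\beta<1$, depending only on $N$, $c$ and $m$, such that $\rho(A^nv,g)\le\Gamma\beta^n\rho(v,g)$ for all $v$ and $n$.*

Under (C), part (a) is Denardo's, and its proof below adapts his. We begin with a comparison lemma.

**LEMMA 1.** *Suppose (P) holds and $\epsilon\ge0$. If $Aw\ge w-\epsilon$, then $w\le g+S\epsilon/(1-c)$. If $Aw\le w+\epsilon$, then $w\ge g-S\epsilon/(1-c)$.*

*Proof.* In the first case, take $\epsilon'>\epsilon$ and a policy with $H_\delta w\ge w-\epsilon'$. Iteration gives $H_\delta^Nw\ge w-S\epsilon'$. Hence $Ew\ge w-S\epsilon$. With $s=\|(w-g)^+\|$,

$$w-S\epsilon\le Ew\le E(g+s)\le g+cs,$$

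so $s\le S\epsilon+cs$. In the second case, with $s=\|(g-w)^+\|$, we have $w+S\epsilon\ge A^Nw\ge E(g-s)\ge g-cs$. Again $s\le S\epsilon+cs$. ∎

*Proof of Theorem 1(a).* By (P), $Eg=g$. If $N=1$, then $A=E$ and $Ag=g$. Otherwise let $u=\max_{0\le n<N}A^ng$. Since $A^Ng\ge g$, we have $Au\ge u$. Lemma 1 gives $u\le g$, and so $Ag\le g$. Then $g\le A^Ng\le Ag\le g$. Uniqueness is Lemma 1 with $\epsilon=0$.

Under (C), $Av_\delta\ge v_\delta$ gives $v_\delta\le g$. For $\epsilon>0$, choose $\delta$ with $\rho(H_\delta g,g)\le\epsilon$. Then $\rho(H_\delta^Ng,g)\le S\epsilon$, whence $\rho(v_\delta,g)\le S\epsilon/(1-c)$. Thus $f=g$. ∎

## 3. Operators of modulus one.

The idea is to merge a long stretch of iterates into one function that nearly satisfies $Aw\ge w$. Extrema of shifted iterates were used by Gaubert and Gunawardena [7, Lemma 2] for maps that commute with the addition of constants. We adjoin the fixed point to the family, which allows the oldest iterate to be discarded. The hypothesis of the next lemma is akin to the monotone bounded invertibility of [8].

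**LEMMA 2.** *Let $B:V\to V$ be monotone, of modulus at most 1, with a fixed point $g$. Suppose that, for every $\epsilon\ge0$, $Bw\ge w-\epsilon$ implies $w\le g+K\epsilon$, and $Bw\le w+\epsilon$ implies $w\ge g-K\epsilon$. Then (1) holds with $B$ in place of $A$.*

*Proof.* Translate so that $g=0$. Put $r=\|v\|$, $v_k=B^kr$, $\epsilon=r/(n+1)$ and

$$w=\max\Big\{0,\ \max_{0\le k\le n}\,[v_k-(n-k)\epsilon]\Big\}.$$

We have $Bw\ge B0=0$. For $1\le k\le n$,

$$Bw\ge B\big(v_{k-1}-(n-k+1)\epsilon\big)\ge [v_k-(n-k)\epsilon]-\epsilon .$$

The term with $k=0$ equals $\epsilon$, so it too is at most $Bw+\epsilon$. Hence $Bw\ge w-\epsilon$, and

$$B^nv\le v_n\le w\le Kr/(n+1).$$

The same argument for $u\mapsto-B(-u)$ gives the lower bound. This proves the first estimate in (1).

With $M=\lfloor eK\rfloor$, each block of $M$ iterations therefore divides the error by at least $e$. No iteration increases the error. So $n$ iterations multiply it by at most $\exp(-\lfloor n/M\rfloor)\le\exp(1-n/(eK))$. ∎

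*Proof of Theorem 1(b).* When $m=1$ we have $S=N$, so Lemma 1 supplies the hypothesis of Lemma 2. ∎

Since $H_{\delta_1}\cdots H_{\delta_n}v\le A^nv$, the following is immediate.

**COROLLARY 1.** *If (C) holds and $m=1$, then for every $v$ and every sequence of policies,*

$$H_{\delta_1}\cdots H_{\delta_n}v\le f+\exp\big(1-n/(eK)\big)\rho(v,f).$$

Thus changing the policy from stage to stage gains nothing in the limit.

For a game, let the return $h(x,d,o,v)$ depend also on an opponent's decision $o\in O_x$. Let $H_{\delta,\pi}:V\to V$ be the operator of the stationary pair $(\delta,\pi)$. Assume that $(Bv)(x)=\sup_d\inf_oh(x,d,o,v)$ maps $V$ into $V$.

**COROLLARY 2.** *Suppose each $H_{\delta,\pi}$ is monotone with modulus at most 1, and each $H_{\delta,\pi}^N$ has modulus at most $c$. Then $B$ has a unique fixed point $g$, and (1) holds for $B$.*

*Proof.* Let $Bw\ge w-\epsilon$ and $Bu\le u+\epsilon'$, with $\epsilon,\epsilon'\ge0$, and take $\zeta>0$. Choose $\delta$ so that $H_{\delta,\pi}w\ge w-\epsilon-\zeta$ for every $\pi$. Then choose $\pi$ so that $H_{\delta,\pi}u\le u+\epsilon'+\zeta$. With $s=\|(w-u)^+\|$,

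$$w-N(\epsilon+\zeta)\le H_{\delta,\pi}^Nw\le H_{\delta,\pi}^Nu+cs\le u+N(\epsilon'+\zeta)+cs .$$

Hence $w\le u+K(\epsilon+\epsilon')$. In particular,

$$\rho(w,u)\le K[\rho(Bw,w)+\rho(Bu,u)]\qquad\text{for all }w,u.$$

The operator $B$ is monotone with modulus at most 1. For $0<\theta<1$, let $w_\theta$ be the fixed point of the contraction $w\mapsto B(\theta w)$. Then $\rho(Bw_\theta,w_\theta)\le(1-\theta)\|w_\theta\|$. The last display with $u=0$ shows that $w_\theta$ stays bounded as $\theta\to1$. It then shows that $w_\theta$ is Cauchy. The limit is a fixed point, it is unique, and Lemma 2 applies. ∎

## 4. Operators of larger modulus.

When $m>1$, the function $w$ of Lemma 2 need not nearly satisfy $Aw\ge w$. We therefore follow the policy that it suggests for $N$ stages and measure the loss.

Assume (P) and $N\ge2$, and translate so that $g=0$. Then $A0=0$ and $H_\delta0\le0$. Take any $v_0\ge0$ and any policies $\delta_1,\delta_2,\dots$, and define

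$$v_n=(H_{\delta_n}v_{n-1})^+ .$$

Note that $\|v_n\|\le m\|v_{n-1}\|$.

Let $1\le M\le L$ be integers, and suppose $\|v_n\|\le R$ for $0\le n\le L$, where $R>0$. Put $\epsilon=R/M$. For $1\le n\le L$, define

$$w_n=\max_{0\le k\le n}[v_k-(n-k)\epsilon],\qquad X_n=\{x:\ w_n(x)=v_n(x)>0\},$$

$$b_n=\sup_{x\in X_n}\,[v_n(x)-(H_{\delta_n}0)(x)].$$

A supremum over the empty set is taken as 0. On $X_n$ we have $v_n=H_{\delta_n}v_{n-1}$. Hence $0\le b_n\le mR$, and $v_n\le b_n$ on $X_n$.

Suppose $n\ge M$ and $w_n(x)>0$. Any index $k$ attaining $w_n(x)$ satisfies $n-M<k\le n$, because $v_k\le M\epsilon$. It also satisfies $x\in X_k$. Since $0\le v_n\le w_n$, it follows that

$$\|v_n\|\le\max_{n-M<k\le n}\ \sup_{X_k}v_k\ \le\ \max_{n-M<k\le n}b_k .\tag{2}$$

**LEMMA 3.** *Let $M\le n\le L$, $\theta=m^{N-2}-1$ and $b=\max_{n-M<k\le n}b_k$. Some policy $\delta$ agrees with $\delta_n$ on $X_n$ and satisfies*

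$$v_n\le H_\delta^NR+\theta b+2S\epsilon\qquad\text{on }X_n .$$

*Proof.* Where $w_n(x)>0$, let $k=k(x)$ be the largest index attaining $w_n(x)$, and give $x$ the decision prescribed by $\delta_k$. Elsewhere choose a decision with $h(x,d,0)\ge-\epsilon$, which is possible because $A0=0$. Let $u_j=H_\delta^jR$, and define

$$t_1=\epsilon,\qquad t_{j+1}=m(t_j+\epsilon)+(1-1/m)\,b .$$

We claim that $u_j\ge w_n-t_j$. For $j=1$ this follows from $R\ge v_{k-1}$ and $R\ge0$.

Assume it for $j$. Then $u_j\ge-t_j$. Where $w_n(x)=0$, this gives $u_{j+1}(x)\ge-\epsilon-mt_j\ge -t_{j+1}$.

Where $w_n(x)>0$, put $p=(n-k)\epsilon$, so that $w_n(x)=v_k(x)-p$. The inequalities $u_j\ge v_{k-1}-p-\epsilon-t_j$ and $u_j\ge-t_j$ give, respectively,

$$u_{j+1}(x)\ge v_k(x)-m(p+\epsilon+t_j),\qquad u_{j+1}(x)\ge v_k(x)-b-mt_j .$$

Together these yield

$$u_{j+1}(x)\ge v_k(x)-\min(mp,b)-m(t_j+\epsilon).\tag{3}$$

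A minimum is at most a weighted average, so $\min(mp,b)\le p+(1-1/m)b$. The claim follows.

On $X_n$ we have $k=n$ and $p=0$, so (3) gives $u_N\ge v_n-m(t_{N-1}+\epsilon)$ there. Solving the recursion yields $m(t_{N-1}+\epsilon)\le\theta b+2S\epsilon$. ∎

*Proof of Theorem 1(c).* We first find $L$ and $\kappa\in(0,1)$, depending only on $N$, $c$ and $m$, such that $\|v_L\|\le\kappa R$.

The condition $m^{N-1}<m+1-c$ says that $c+m\theta<1$. By (P), $H_\delta^NR\le cR$. Lemma 3 and (2), with $L=2M$, give

$$\|v_L\|\le(c+m\theta+2S/M)R.$$

A large $M$ suffices.

Suppose instead that (C) holds and $m^{N-2}<2-c$, that is, $c+\theta<1$. Now

$$H_\delta^NR\le H_\delta^N0+cR\le H_\delta0+cR,$$

and $H_\delta0=H_{\delta_n}0$ on $X_n$. So Lemma 3 gives

$$b_n\le\theta\max_{n-M<k\le n}b_k+(c+2S/M)R\qquad(M\le n\le L).$$

By induction on $l$, starting from $b_n\le mR$,

$$b_n\le\Big(m\theta^l+\frac{c+2S/M}{1-\theta}\Big)R\qquad(lM<n\le L).$$

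Choose $l$ and $M$ so that the coefficient is less than 1. Then put $L=(l+1)M$ and use (2).

In either case the estimate applies to every shift of the sequence, so

$$\|v_{n+L}\|\le\kappa\max_{n\le k\le n+L}\|v_k\|.$$

As $\kappa<1$, the index $k=n+L$ may be omitted. Induction then gives $\|v_n\|\le m^L\kappa^{\lfloor n/L\rfloor}\|v_0\|$, whatever the policies.

Given $v$, take $v_0=\|v\|$ and choose $\delta_k$ with $H_{\delta_k}v_{k-1}\ge Av_{k-1}-\zeta$. Then $A^nv\le v_n+\zeta(1+m+\dots+m^{n-1})$. Letting $\zeta\to0$ gives

$$A^nv\le m^L\kappa^{\lfloor n/L\rfloor}\|v\|.$$

For the other side, write $n=qN+j$ with $0\le j<N$. Then $A^nv\ge E^qA^jv\ge-c^qm^j\|v\|$. ∎

## 5. Sharpness.

All the models in the next two theorems have $g=0$, so $\|A^n1\|$ is the error after $n$ iterations from an initial error of 1. The first theorem concerns the weaker assumption.

**THEOREM 2.** *Let $N\ge3$ and $0\le c<1$.*

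(a) *Some model with $m=1$ satisfies (P) and has $\|A^n1\|\ge\exp\big(-\frac{(1-c)n}{e(N-2)}\big)$ for all $n$.*

(b) *If $m^{N-1}\ge m+1-c$, some model satisfies (P) and has $\|A^n1\|\ge1$ for all $n$.*

The first condition in Theorem 1(c) is thus necessary as well as sufficient under (P). For $N=2$ that condition always holds. The next theorem concerns Denardo's assumption.

**THEOREM 3.**

(a) *For all $N$ and $c$, some one-point model with $m=1$ satisfies (C) and has $\|A^n1\|\ge(1-1/K)^n$ for all $n$.*

(b) *If $N\ge3$ and $m\ge(N-1)/(N-2)$, some model satisfies (C) with $c=0$ and has $\|A^n1\|\ge1$ for all $n$.*

(c) *Fix $0<c<1$ and $\zeta>0$. For every sufficiently large $N$ there are two models satisfying (C). One has $m=1$ and $\|A^n1\|\ge\exp\big(-\frac{(1+\zeta)n}{eN}\big)$ for all $n$. The other has $m=2^{(1+\zeta)/N}$ and $\|A^n1\|\ge1$ for all $n$.*

For $N\ge2$ we have $(1-1/K)^N>c$. So part (a) shows that Denardo's inequality is false if the proviso $v\le f$ is simply deleted. Part (b) shows that the condition $m<2$ is exact for $N=3$ and $c=0$. Part (c), with $c$ and $\zeta$ small, shows that the constants $e$ and 2 in Theorem 1 are best possible under (C), even for long horizons $N$. We do not determine the exact rate, or the exact critical modulus, under (C) for each pair $(N,c)$.

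All but one of the examples use the following construction. Let $1=r_0\ge r_1\ge\dots>0$, and let $M\ge1$. The *box* $Y_M$ consists of the vectors $y=(y_0,\dots,y_M)$ in which $y_0=1$ and each other $y_i$ is a rational multiple of $r_i$ lying in $[0,r_i]$. The decisions at $y$ are 0 and those $i\ge1$ with $y_i>0$. Their returns are

$$h(y,0,u)=0,\qquad h(y,i,u)=y_i-\lambda_i(u),$$

where the *losses* $\lambda_i(u)$ do not depend on $y$.

Write $w_k$ now for the coordinate function $w_k(y)=y_k$. Define the *shortfalls*

$$a_k(u)=\sup_{y\in Y_M}(y_k-u(y))^+\qquad(0\le k\le M).$$

Each is nonincreasing in $u$ and has Lipschitz constant at most 1.

The next lemma reduces an arbitrary policy to a single vector. Its proof is a monotone adjustment of the kind used in auctions [5].

**LEMMA 4.** *For each policy $\delta$ on $Y_M$ there is a vector $p$, with $p_0=1$ and $0\le p_i\le r_i$, having the following property. Put $I=\{i:p_i<r_i\}$ and*

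$$t(u)=\max\Big\{0,\ \max_{i\in I}\,[\lambda_i(u)-p_i]\Big\}.$$

*Then $a_k(H_\delta u)\ge p_k+t(u)$ for all $u$ and $k$. Moreover,*

$$p_k+t(u)\ge\min\{r_k,\lambda_k(u)\}\qquad(k\ge1).\tag{4}$$

*Proof.* Fix a positive integer $q$, and start at $y=(r_0,\dots,r_M)$. As long as $\delta$ selects some $i\ne0$ at $y$, lower $y_i$ by $r_i/q$. The process stops at a point $p^q$ where $\delta$ selects 0. Evaluating there gives $a_k(H_\delta u)\ge p^q_k$.

If $p_i^q<r_i$, consider the point $y$ at which coordinate $i$ was last lowered. There $\delta$ selects $i$, and we have $y\ge p^q$ and $y_i\le p_i^q+1/q$. Hence

$$a_k(H_\delta u)\ge p_k^q-p_i^q-1/q+\lambda_i(u).$$

Let $p$ be a limit point of the $p^q$. If $i\in I$, then $p_i^q<r_i$ for all large $q$ in the relevant subsequence, so these inequalities pass to the limit. Finally, (4) follows from the definition of $t$ if $k\in I$, and from $p_k=r_k$ otherwise. ∎

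## 6. Examples.

*Example 1 (Proof of Theorem 3(a)).* Put $x_k=1-k/K$ for $0\le k\le N$, and $x_{k+N}=cx_k$ for $k\ge0$. Define $\varphi$ by $\varphi(x_k)=x_{k+1}$ and $\varphi(0)=0$, by linear interpolation, and by constant extension on each side of $[0,1]$. Its slopes are 1, $c$ or 0, and $\varphi^N(v)=c\min(v^+,1)$.

Take one point, with decisions $s>0$ and returns $s\varphi(v/s)$. Then (C) holds with $m=1$, and $f=0$. The decision $s=v$ shows that $Av\ge(1-1/K)v$ for $v>0$. ∎

In each remaining example we build a model for every $M$, with estimates independent of $M$, and take the disjoint union. The result has countably many points and finitely many decisions at each. It therefore suffices to treat one $M$ and to show that $\|A^n1\|\ge r_n$ for $n\le M$.

Examples 2–4 use one box, with $\lambda_i(u)=\psi(a_{i-1}(u))$, where $\psi(a)$ is either $ma$ or $\min(1,ma)$. These returns are monotone and have modulus at most $m$. Since $a_k(w_k)=0$, we have $Aw_k\ge w_{k+1}$. As $w_0=1$, it follows that $A^n1\ge w_n$, and so $\|A^n1\|\ge r_n$.

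Only the $N$-stage assumption remains to be checked. Given $\delta$ and $u_0$, write $u_j=H_\delta^ju_0$ and $t_j=t(u_{j-1})$. Lemma 4 gives

$$a_k(u_j)\ge p_k+t_j,\qquad t_{j+1}\ge\psi(p_{i-1}+t_j)-p_i\qquad(j\ge1,\ i\in I).\tag{5}$$

In Examples 2 and 3 we take $\psi(a)=ma$. Decision 0 gives $Ev\ge0$. So (P) holds with $g=0$ once we show that $u_N\le cs$ whenever $u_0$ is a constant $s\ge0$. For such $u_0$, (4) and $p_0=1$ give

$$p_k+t_1\ge(r_k-s)^+\qquad(0\le k\le M).\tag{6}$$

If $I$ is empty, then $a_k(u_{N-1})\ge r_k$ for all $k$, and $u_N\le0$. We may thus assume that $I$ is nonempty.

*Example 2 (Proof of Theorem 2(a)).* Let $m=1$, $\gamma=(1-c)/(e(N-2))$ and $r_k=e^{-\gamma k}$. Put $\epsilon=\max_{i\in I}(p_{i-1}-p_i)$. The least element of $I$ shows that $\epsilon>0$. By (5), $t_{N-1}\ge t_1+(N-2)\epsilon$.

Fix $k$, and let $\sigma=r_k-p_k-t_1$. By (6), $\sigma\le s$. We claim that $\epsilon\ge e\gamma\sigma$. This is clear if $\sigma\le0$. Otherwise $k\in I$ and $\sigma\le r_k$. Let $l$ be the last index before $k$ that is not in $I$. Then

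$$(k-l)\epsilon\ge r_l-p_k\ge r_l-r_k+\sigma\ge\sigma e^{\gamma(k-l)}\ge e\gamma\sigma(k-l),\tag{7}$$

where the last step uses $e^z\ge ez$. This proves the claim.

Consequently $r_k-a_k(u_{N-1})\le\sigma-(N-2)e\gamma\sigma=c\sigma\le cs$. Every return at $u_{N-1}$ is therefore at most $cs$. ∎

*Example 3 (Proof of Theorem 2(b)).* Let $r_k=1$ for all $k$. Applying (5) to the least element of $I$ gives $1+t_{j+1}\ge m(1+t_j)$. Hence $t_{N-1}\ge t_1+m^{N-2}-1$. By (5) and (6), each decision $i\ge1$ has return at $u_{N-1}$ at most

$$1-m(1-s)^+-(m^{N-1}-m)\le c-(1-s)^+\le cs .\qquad∎$$

*Example 4 (Proof of Theorem 3(b)).* Let $r_k=1$ and $\psi(a)=\min(1,ma)$, and let $u_0$ be arbitrary. Put $\mu_j=\min_k(p_k+t_j)$, so that $\mu_1\ge0$.

If $\mu_j\ge1/m$, then all losses at $u_j$ equal 1, and (4) gives $\mu_{j+1}\ge1$. Otherwise let $i$ be the first index with $p_i+t_j<1/m$. Then $i\in I$ and $p_{i-1}+t_j\ge1/m$. So (5) gives $t_{j+1}\ge1-p_i>t_j+1-1/m$. Therefore

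$$\mu_{N-1}\ge\min\{1/m,\ (N-2)(1-1/m)\}=1/m .$$

All losses at $u_{N-1}$ thus equal 1, and $u_N$ does not depend on $u_0$. This is (C) with $c=0$. Since $A0=0$, we have $f=0$. ∎

*Example 5 (Proof of Theorem 3(c)).* Here we use two boxes. The first keeps a truncated record of the second and eventually becomes constant. The second is pulled slightly toward this record, which yields a contraction at little cost in speed.

Let $\gamma>0$ be small and put $\alpha=\gamma^{2/3}$. We treat two cases together:

(i) $m=1$ and $r_k=e^{-\gamma k}$;

(ii) $m=e^\gamma$ and $r_k=1$.

In both, $mr_{k-1}=e^\gamma r_k$ and $m\le e^\gamma$. Take two copies $Y$ and $Y'$ of $Y_M$, and use primes for quantities belonging to $Y'$. The losses are

$$\lambda_i=\min\{r_i,\ a_i'\},\qquad \lambda_i'=m\max\{a_{i-1},\ (1-\alpha)a'_{i-1}+\alpha a_{i-1}\}.$$

The returns are monotone and have modulus at most $m$, and $A0=0$. The losses are nonnegative and vanish at $u=1$. Hence $H_\delta u\le H_\delta1\le1$ for all $u$, and the sequences $H_\delta^j1$ and $A^j1$ are nonincreasing.

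Suppose $A^n1\ge w_n$ on $Y'$, where $n<M$. Then $A^n1\ge w_n$ on $Y$ also. This is trivial for $n=0$; otherwise $\lambda_n(A^n1)=0$ gives $A^n1\ge A^{n+1}1\ge w_n$ on $Y$. Thus $\lambda'_{n+1}(A^n1)=0$, and $A^{n+1}1\ge w_{n+1}$ on $Y'$. By induction, $\|A^n1\|\ge r_n$ for $n\le M$.

*Claim.* There is an integer $J=J(\gamma)\ge1$, independent of $M$ and $\delta$, such that $a'_k(H_\delta^J1)\ge r_k$ for all $k$. As $\gamma\to0$, $\gamma J$ tends to $1/e$ in case (i) and to $\ln2$ in case (ii).

Grant this for the moment. For $j\ge J$ and every $u$, we have $H_\delta^ju\le H_\delta^J1$, so $\lambda_i(H_\delta^ju)=r_i$. Hence, for $j>J$, the restriction of $H_\delta^ju$ to $Y$ does not depend on $u$. Each further application of $H_\delta$ multiplies distances by at most $m(1-\alpha)$. So for $N>J$, the modulus of $H_\delta^N$ is at most

$$m^N(1-\alpha)^{N-J-1}.$$

Take $\gamma=(1+\zeta)/(eN)$ in case (i), and $\gamma=(1+\zeta)(\ln2)/N$ in case (ii). As $N\to\infty$, we have $J/N\to1/(1+\zeta)$ and $\alpha N\to\infty$, while $m^N$ is constant. The modulus therefore tends to 0. Thus (C) holds for large $N$, and $f=0$, as required.

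*Proof of the claim.* Let $u_j=H_\delta^j1$, and apply Lemma 4 to each box. For $j\ge1$, put

$$\xi_k(j)=p_k+t(u_{j-1}),\qquad \xi'_k(j)=p'_k+t'(u_{j-1}).$$

These are lower bounds for $a_k(u_j)$ and $a_k'(u_j)$. They are nondecreasing in $j$, with increments that do not depend on $k$. By Lemma 4,

$$\xi_k(j+1)\ge\min\{r_k,\xi'_k(j)\}\qquad(0\le k\le M),\tag{8}$$

$$\xi'_i(j+1)\ge m\max\{\xi_{i-1}(j),\ (1-\alpha)\xi'_{i-1}(j)+\alpha\xi_{i-1}(j)\}\qquad(i\in I').\tag{9}$$

Let $s_j=\max_k[r_k-\xi'_k(j)]$ and $\bar s_j=\max_k[r_k-\xi_k(j)]$. One index $\nu$ attains $s_j$ for every $j$, and $s_j\le r_\nu$. Suppose $s_T>0$. It suffices to bound $T$ by $(1/e+o(1))/\gamma$ in case (i) and by $(\ln2+o(1))/\gamma$ in case (ii), uniformly in $M$ and $\delta$.

Since $s_T>0$, we have $\nu\in I'$. Inequality (8), and (9) with $i=\nu$, give

$$\bar s_{j+1}\le s_j,\qquad s_{j+1}\le\bar s_j\qquad(1\le j\le T).\tag{10}$$

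They also give $\xi'_\nu(j+2)\ge m(r_{\nu-1}-s_j)\ge e^\gamma(r_\nu-s_j)$. For $j\le T-2$ the left side is less than $r_\nu$, and so

$$s_j>(1-e^{-\gamma})r_\nu\qquad(j\le T-2).$$

Let $q$ be the least integer with $(1-\alpha)^q\le1-e^{-\gamma}$. Then $q=o(1/\gamma)$, so we may assume that $T\ge2q+3$. It follows that $s_{2q+1}>(1-\alpha)^qs_1$. Hence some $j_0<2q$ satisfies

$$s_{j_0+2}\ge(1-\alpha)s_{j_0}.$$

Put

$$\sigma=s_{j_0},\qquad \tau_j=\sigma-s_j,\qquad z_k=\min\{r_k,\xi'_k(j_0)\}.$$

For $j_0<j\le T$ we have $\xi'_k(j)=\xi'_k(j_0)+\tau_j\ge z_k+\tau_j$. By (8) and (10), we also have

$$\xi_k(j)=\xi_k(j_0+1)+\bar s_{j_0+1}-\bar s_j\ \ge\ z_k+s_{j_0+2}-s_{j-1}\ \ge\ z_k+\tau_{j-1}-\alpha\sigma .$$

Let $l$ be the last index before $\nu$ with $z_l=r_l$; it exists because $z_0=r_0$. Each $i$ with $l<i\le\nu$ lies in $I'$ and has $z_i=\xi_i'(j_0)$. For such $i$, (9) gives

$$z_i+\tau_{j+1}\ge m\big[z_{i-1}+(1-\alpha)\tau_j+\alpha\tau_{j-1}-\alpha^2\sigma\big].$$

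Set $W_j=\tau_j+\alpha\tau_{j-1}$, so that $0\le W_j\le(1+\alpha)\sigma$ for $j_0<j\le T$. The preceding inequality implies

$$W_{j+1}-W_j\ge(mz_{i-1}-z_i)+(m-1)(1-\alpha)W_j-m\alpha^2\sigma .\tag{11}$$

In case (i), as in (7), $z_l-z_\nu=r_l-r_\nu+\sigma\ge e\gamma\sigma(\nu-l)$. So we can choose $i$ with $z_{i-1}-z_i\ge e\gamma\sigma$. By (11), $W_j$ gains at least $(e\gamma-\alpha^2)\sigma$ at each step. Hence

$$T\le j_0+1+\frac{1+\alpha}{e\gamma-\alpha^2}.$$

In case (ii), take $i=l+1$, so that $mz_{i-1}-z_i\ge m-1\ge\gamma$. Since $\sigma\le1$, (11) gives

$$1+W_{j+1}\ge\big(1+\gamma(1-\alpha)-m\alpha^2\big)(1+W_j).$$

As $1\le1+W_j\le2+\alpha$, we obtain

$$T\le j_0+1+\frac{\ln(2+\alpha)}{\ln\big(1+\gamma(1-\alpha)-m\alpha^2\big)}.$$

Because $j_0<2q=o(1/\gamma)$ and $\alpha^2=o(\gamma)$, these are the required bounds. ∎
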